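\documentclass[12pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Exact Spin Elimination on Cubic Graphs\\ by Two Greedy Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eliminating spins exactly lets an Ising solver accept larger inputs.
Berloff proved that a zero-field pairwise model on a connected simple
cubic graph with more than four vertices can lose a third of its spins
and remain pairwise and field-free, with degree at most six and no
growth in the number of couplings. The proof obtains the spins to remove
from Brooks' colouring theorem. We give a short, self-contained proof of
the full statement that uses no colouring. A greedy sweep through the
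graph finds enough mutually nonadjacent spins, after at most one
exchange, unless it ends on a triangle. In that case we delete the
triangle, add one edge, and sweep once more. A single identity then
carries out every elimination. The whole construction, including the
choice of spins, takes linear time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A pairwise Ising model without local fields places a spin
$s_i\in\{-1,+1\}$ on each of the $N$ vertices of a simple graph $G$.
Its energy is
\begin{equation}
\label{eq:hamiltonian}
H(\mathbf{s})=\sum_{ij\in E(G)}J_{ij}s_is_j,
\end{equation}
with nonzero real couplings $J_{ij}$. Eliminating a spin means replacing
$H$ by its minimum over that spin and recording a value that attains the
minimum. The solver then needs one spin fewer, but the neighbours of the
removed spin acquire new interactions.

Exact elimination is a standard operation in pseudo-Boolean
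optimization~\cite{boros}. For a spin with three neighbours it gives the
star--triangle rule used to reduce dilute spin glasses~\cite{boettcher}.
Berloff~\cite[Proposition~2.5]{berloff} applied this rule to cubic
graphs, in which every vertex has degree three, and proved that a fixed
spin budget then admits inputs that are $50\%$ larger. The nonroutine
step is to find $N/3$ mutually nonadjacent vertices, that is, an
independent set of that size. Berloff takes the largest class of a
three-colouring, which exists by Brooks' theorem~\cite{brooks}.

Brooks' theorem has many proofs~\cite{cranston}. Among the shortest are
those of Lov\'asz~\cite{lovasz}, Rabern~\cite{rabern1,rabern2} and
Zaj\k{a}c~\cite{zajac}. The bound on independent sets is singled out by
Cranston and Rabern~\cite[Lemma~8]{cranston}, who show that it implies
Brooks' theorem in turn. Kierstead and
Rabern~\cite[Section~6.1]{kierstead} prove a more general bound by
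combining a greedy argument with Rubin's block lemma, a structural
result on even cycles. For a cubic graph, the greedy argument alone
gives $(N-1)/3$.

We ask whether the same greedy argument can also supply the missing
unit. It can: a run that falls short ends at a place where the graph is
easily modified, and a second run there must succeed. Two ingredients
are borrowed. The greedy count is a form of
\cite[Lemma~6.1]{kierstead}, and the device of deleting a cycle or clique
and joining two of its outside neighbours comes from Rabern's
proofs~\cite{rabern1,rabern2}. Our contribution is to let the first run
choose what to delete. The remaining graph is then automatically
connected, so no induction on graphs and no structural lemma is needed.

The Results give the elimination rule, select the spins, and prove the
capacity theorem, without relying on any cited result. The Discussion
compares the argument with earlier proofs. The Methods describe a
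linear-time implementation and the extension to other degrees.

\section{Results}
\label{sec:results}

\subsection{Exact star--triangle elimination}
\label{sec:elimination}

\emph{One spin.}
Let $s_v$ be coupled to $s_1,s_2,s_3$ with strengths $J_1,J_2,J_3$.
Its contribution to $H$ is $s_vP_v$, where $P_v=J_1s_1+J_2s_2+J_3s_3$.
The minimum over $s_v$ is $-|P_v|$. It is attained by the recovery rule
$s_v=-\sgn P_v$, with either sign allowed if $P_v=0$. We write the
star--triangle rule~\cite{boettcher} as
\begin{equation}
\label{eq:star}
-|P_v|=-\frac14\sum_{\xi,\eta=\pm1}
|J_1+\xi J_2+\eta J_3|\,(1+\xi s_1s_2)(1+\eta s_1s_3).
\end{equation}
Indeed, only the term with $\xi=s_1s_2$ and $\eta=s_1s_3$ can be
nonzero, and it contributes $-|s_1P_v|=-|P_v|$. Since $s_1^2=1$, the
right-hand side is a linear combination of $1$, $s_1s_2$, $s_1s_3$ and
$s_2s_3$.

\medskip
\noindent\emph{Several nonadjacent spins.}
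If $I$ is independent, then $H=H_0+\sum_{v\in I}s_vP_v$, where neither
$H_0$ nor any $P_v$ contains a spin of $I$. Eliminating the spins of a
subset $A\subseteq I$, in any order, therefore gives
\begin{equation}
\label{eq:partial}
\min_{\mathbf{s}_A}H
=H_0+\sum_{v\in I\setminus A}s_vP_v-\sum_{v\in A}|P_v|.
\end{equation}
For every configuration of the remaining spins, the recovery rules
attain this minimum. Thus each reduced configuration extends to an
original one of the same energy, and the minimum energy is unchanged.

\subsection{Selecting the spins by two sweeps}
\label{sec:selection}

\emph{One sweep.}
Take a connected graph with all degrees at most three. Select any
starting vertex, and mark it and its neighbours. While unmarked vertices
remain, select an unmarked vertex that has a marked neighbour, and mark
it and its neighbours. Such a vertex exists because the graph is
connected. We call this process a \emph{sweep}.

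The set $S$ of selected vertices is independent, because an unmarked
vertex has no selected neighbour. After each step, the marked vertices
induce a connected subgraph. The first step marks at most four vertices.
Each later step marks at most three new ones, since one neighbour of the
selected vertex is already marked. If the graph has $n$ vertices, then
\begin{equation}
\label{eq:sweep}
n\leq3|S|+1,
\quad\text{and}\quad
n\leq3|S|\ \text{ if the starting vertex has degree at most two.}
\end{equation}

\begin{proposition}[An independent third of the vertices]
\label{prop:independent}
A connected simple cubic graph $G$ with $N>4$ vertices has an
independent set of size at least $N/3$.
\end{proposition}

\begin{proof}
Sweep $G$ from any vertex to obtain $S$. Let $c$ be the last vertex
selected and $T$ the set newly marked at that step. Since $N>4$, this is
not the first step. If $|T|\leq2$, then $N\leq4+3(|S|-2)+2=3|S|$, and we
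are done.

Otherwise $T=\{a,b,c\}$, and $c$ is the only selected neighbour of $a$
and of $b$. If $a$ and $b$ are nonadjacent, exchange $c$ for both of
them. This gives an independent set of size $|S|+1$, which suffices by
Eq.~\eqref{eq:sweep}.

So suppose that $T$ is a triangle. The graph $G-T$ is connected, because
its vertices are those marked before the last step. Let $a',b',c'$ be
the neighbours of $a,b,c$ outside $T$. They are not all equal, since
$G\neq K_4$, so we can relabel the triangle to make $a'\neq b'$. Form
$G'$ from $G-T$ by adding the edge $a'b'$ if it is absent. The new edge
takes the place of $a'a$ and $b'b$, and nothing takes the place of
$c'c$. Hence all degrees in $G'$ are at most three, and $c'$ has degree
at most two, even if it coincides with $a'$ or $b'$.

Sweep $G'$ from $c'$. By Eq.~\eqref{eq:sweep}, this gives an independent
set $S'$ of $G'$ with $|S'|\geq(N-3)/3$. It omits one end of the edge
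$a'b'$, say $a'$. Then $S'\cup\{a\}$ is independent in $G$ and has at
least $N/3$ vertices.
\end{proof}

\noindent\emph{Example: a run that uses the second sweep.}
Join the vertices $0,\ldots,6$ by the edges $01$, $02$, $03$, $15$,
$25$, $34$, $36$, $45$, $46$, and attach a triangle $abc$ by the edges
$a1$, $b2$, $c6$. This graph is cubic with $N=10$. The sweep that selects
$0,4,c$ is one vertex short and ends on the triangle. Delete the triangle
and add the edge $12$. A sweep from $6$ now selects $6,0,5$, and
$\{0,5,6,a\}$ is the required set.

\subsection{Cubic graphs: larger problems for the same spin budget}
\label{sec:capacity}

We can now prove Berloff's theorem~\cite[Proposition~2.5]{berloff}.
The degree and coupling counts below are the same as in that paper.

\begin{proposition}[Capacity theorem for cubic graphs]
\label{prop:capacity}
Let $H$ be as in Eq.~\eqref{eq:hamiltonian}, where $G$ is connected,
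simple and cubic and $N>4$. Then $G$ has an independent set $I$ with
$|I|\geq\lceil N/3\rceil$ whose exact elimination, in any order, has the
following properties.
\begin{enumerate}
\item[(i)] After every step, the Hamiltonian consists of a constant and
pairwise terms. In particular, it has no local fields.
\item[(ii)] After every step, no spin has more than six neighbours, and
there are at most $3N/2$ couplings, the original number.
\item[(iii)] At most $N-\lceil N/3\rceil=\lfloor2N/3\rfloor$ spins remain
at the end. The reduced model therefore fits a budget of
$N_{\mathrm{chip}}$ spins whenever
$N\leq\lfloor3N_{\mathrm{chip}}/2\rfloor$.
\item[(iv)] Given $I$, the reduced model and the recovery rules are
obtained with $\mathcal{O}(N)$ arithmetic operations and storage in a
sparse representation.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $I$ from Proposition~\ref{prop:independent}. Its size is an integer,
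so $|I|\geq\lceil N/3\rceil$, which gives (iii).
Equations~\eqref{eq:star} and~\eqref{eq:partial} give (i).

By the same equations, eliminating $v\in I$ deletes its three original
couplings and adds at most three, all among its original neighbours.
Couplings on the same pair are summed. The number of couplings therefore
never rises. Each neighbour of $v$ loses one neighbour and gains at most
two, and no other remaining spin is affected. A spin starts with degree
three and is affected at most once for each original neighbour, so its
degree never exceeds six. This proves (ii).

Each step evaluates the four absolute values in Eq.~\eqref{eq:star},
updates three coupling lists of bounded length, and stores the three
terms of $P_v$ for recovery. There are at most $N$ steps, which proves
(iv).
\end{proof}

\section{Discussion}
\label{sec:discussion}

The capacity theorem asserts that an independent set of size $N/3$
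exists, so every proof of it must establish or quote
Proposition~\ref{prop:independent}. The rest is a local calculation,
both here and in~\cite{berloff}; Eq.~\eqref{eq:star} is simply the
three-neighbour case of the Walsh expansion and parity argument used
there. The simplification lies in Proposition~\ref{prop:independent},
and should be measured against the proofs that a citation of Brooks'
theorem stands for.

Lov\'asz's proof~\cite{lovasz} reduces to two-connected graphs. It then
uses a block decomposition to find two nonadjacent vertices that have a
common neighbour and whose removal keeps the graph connected.
Zaj\k{a}c's proof~\cite{zajac} uses induction and a maximal path. It
needs one colouring scheme when the path covers the graph, and another
to extend a colouring to a deleted cycle when it does not. Rabern's
proof for cubic graphs~\cite{rabern1} deletes an induced cycle from a
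minimal counterexample and adds an edge. It must first exclude $K_4$
minus an edge as a subgraph, so that the added edge cannot complete a
$K_4$, and must afterwards colour the cycle from lists. The argument of
Kierstead and Rabern~\cite{kierstead} needs an even cycle with at most
one chord, which Rubin's block lemma provides.

The present proof needs only the count~\eqref{eq:sweep}, used at most
twice. No configuration has to be located in advance, because the first
sweep may start anywhere and make any permitted choices. If it ends on a
triangle, it has already shown that the rest of the graph is connected.
Deleting that triangle frees three edge ends, and the added edge uses at
most two. The spare end provides a starting vertex of degree at most two,
from which a sweep loses nothing. There is thus no need to check whether
the added edge creates a $K_4$, and the return to $G$ consists of adding
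one vertex.

The sweeps do not produce a three-colouring, which the capacity theorem
does not require. The fraction they guarantee is the best possible for
independent sets: if the vertices can be partitioned into triangles, an
independent set contains at most one vertex of each.

\section{Methods}
\label{sec:methods}

The two observations in this section are not needed for
Proposition~\ref{prop:capacity}.

\subsection{Finding the spins in linear time}

To perform a sweep, append each vertex to a queue when it is first
marked. Take vertices from the queue in turn, scan their neighbours, and
select any neighbour that is still unmarked when it is reached. Each
vertex enters the queue once, so a sweep takes $\mathcal{O}(N)$
operations. Proposition~\ref{prop:independent} uses at most two sweeps
and a bounded number of changes to the graph. Part~(iv) of
Proposition~\ref{prop:capacity} therefore holds even when $I$ is not
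given. Linear-time algorithms for Brooks' theorem give the same
bound~\cite{skulrattanakulchai,zajac}.

\subsection{Other degrees}

The proof of Proposition~\ref{prop:independent} also gives an independent
set of size at least $N/\Delta$ in a connected simple $\Delta$-regular
graph with $\Delta\geq3$ and $N>\Delta+1$. The first step marks
$\Delta+1$ vertices, and each later step marks at most $\Delta$. The
first sweep suffices, after at most one exchange, unless $T$ is a clique
on $\Delta$ vertices. In that case each vertex of $T$ has one outside
neighbour, and these are not all equal. Choose $a,b\in T$ with
$a'\neq b'$, let $c$ be any third vertex of $T$, and finish as before.

For a spin with $d\geq1$ neighbours, Eq.~\eqref{eq:star} becomes
\begin{equation*}
-|P_v|=-2^{1-d}\sum_{\xi_2,\ldots,\xi_d=\pm1}
\Bigl|J_1+\sum_{j=2}^d\xi_jJ_j\Bigr|\prod_{j=2}^d(1+\xi_js_1s_j),
\end{equation*}
with the same verification. Eliminating any independent set thus creates
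only terms of even order, bounded by the maximum degree, and no local
fields. For the largest class of a given $q$-colouring, this is the
extension noted in~\cite{berloff}.

\end{document}
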